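\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Lp}{\mathbb{L}}
\begin{document}

\begin{center}
{\Large On the necessity of mixing conditions in the central limit theorem for Markov chains}

\bigskip Claude. Autonomous unpublished manuscript

\bigskip\textbf{Abstract}
\end{center}

We determine the aperiodic stationary Markov chains for which the central limit theorem holds for every function in $\Lp_p$. The exact condition is $\sum\alpha_n<\infty$ for $p=\infty$, $\sum n^{2/(p-2)}\alpha_n<\infty$ for $2<p<\infty$, and $\rho$-mixing for $p=2$. Thus the classical sufficient conditions are necessary for each individual chain. Neither reversibility nor irreducibility is assumed. The main tool is a renewal inequality for chains without regeneration times, which also characterizes polynomial mixing rates by the moments of hitting times.

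\section{Introduction and main results}

Limit theorems for a stationary Markov chain are usually obtained from one of three kinds of hypotheses. One may ask for a mixing rate (Ibragimov, 1962, Rosenblatt, 1971, Doukhan et al., 1994), for Harris recurrence with moments of the return times (Cogburn, 1972, Nummelin, 1984) or, if the chain is reversible, for a bound on covariances (Kipnis and Varadhan, 1986). The last route was taken by Longla, Peligrad and Sang (2015). They derived the asymptotic normality of kernel density estimators from covariance conditions in order to avoid recurrence assumptions, and gave a mixing rate as an alternative hypothesis.

In this paper we show that these kinds of hypotheses coincide, and are necessary, once the central limit theorem (CLT) is required for a whole class of functions. The classical mixing rates are known to be optimal in the sense that under a slower rate \emph{some} process violates the CLT (Doukhan et al., 1994, Bradley, 1997). We prove that \emph{every} aperiodic Markov chain with a slower rate has a function which violates it. We know of two earlier results of this type. A Harris ergodic chain satisfies the CLT for all bounded functions if and only if it is ergodic of degree two (see Cogburn, 1972, and Chen, 1999, Chapter II); the proof uses regeneration. For reversible chains, the CLT for all square integrable functions is equivalent to a spectral gap; see Roberts and Rosenthal (2008), and Cuny and Lin (2026), who also treat normal operators. Our results need neither regeneration nor the spectral theorem. So they apply, for instance, to chains on infinite dimensional spaces, whose transition laws are often singular with respect to the invariant law (see Hairer et al., 2014). For $2<p<\infty$ they seem to be new even on a countable state space.

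Let $(X_n)_{n\in\mathbb{Z}}$ be a stationary Markov chain on a standard Borel space $E$, with marginal law $\pi$ and transition operator $P$. All sets and functions are measurable. We call the chain \emph{aperiodic} if $(X_{dn})_{n\in\mathbb{Z}}$ is ergodic for every $d\geq1$, that is, if the bounded solutions of $P^dh=h$ are $\pi$-a.e. constant. For an integrable function $g$ put
\[
\bar g=g-\pi(g),\qquad S_n(g)=\sum_{k=1}^n\bar g(X_k).
\]
We say that $g$ \emph{satisfies the CLT} if $S_n(g)/\sqrt n$ converges in distribution to $N(0,\sigma^2)$ for some $\sigma\geq0$. The mixing coefficients are
\begin{gather*}
\alpha_n=\sup_{A,B}|\Prob(X_0\in A,X_n\in B)-\pi(A)\pi(B)|,\\
\rho_n=\sup\{\|P^ng\|_2:\ \pi(g)=0,\ \|g\|_2\leq1\}.
\end{gather*}
By the Markov property they are nonincreasing and equal to the usual coefficients between the whole past and the whole future (Bradley, 2005, Section 3).

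Our main result reads as follows.

\begin{theorem}
\label{main}Let $(X_n)$ be an aperiodic stationary Markov chain and let $2\leq p\leq\infty$. The following statements are equivalent.

(a) Every $g\in\Lp_p(\pi)$ satisfies the CLT.

(b) For every $g\in\Lp_p(\pi)$ the sequence $S_n(g)/\sqrt n$ is tight.

(c) The mixing coefficients satisfy
\[
\begin{cases}
\sum_{n\geq1}\alpha_n<\infty&\text{if }p=\infty,\\[2pt]
\sum_{n\geq1}n^{2/(p-2)}\alpha_n<\infty&\text{if }2<p<\infty,\\[2pt]
\rho_n\rightarrow0&\text{if }p=2.
\end{cases}
\]
For $p=\infty$ it is enough to assume (b) for indicator functions.
\end{theorem}

The implication (c)$\Rightarrow$(a) is classical, and the new part is (b)$\Rightarrow$(c). Note that no mixing of any kind is assumed in (b).

There is a finer statement for prescribed tails. Let $Q_g(u)=\inf\{t\geq0:\pi(|g|>t)\leq u\}$ be the quantile function of $|g|$. We call a positive nonincreasing function $Q$ on $(0,1]$ \emph{admissible} if
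\begin{equation}
u^{\beta}Q(u)\text{ is nondecreasing for some }0\leq\beta<1/2. \label{adm}
\end{equation}
The next theorem is a converse of the CLT of Doukhan et al. (1994).

\begin{theorem}
\label{quant}Let $(X_n)$ be an aperiodic stationary Markov chain and let $Q$ be admissible. Every $g$ with $Q_g\leq Q$ satisfies the CLT if and only if
\begin{equation}
\sum_{n\geq1}\int_0^{\alpha_n}Q^2(u)\,du<\infty. \label{DMR}
\end{equation}
If (\ref{DMR}) fails, then $S_n(g)/\sqrt n$ is not tight for some $g$ with $Q_g\leq Q$.
\end{theorem}

For $Q(u)=u^{-1/p}$, $p>2$, relation (\ref{DMR}) is Ibragimov's condition $\sum\alpha_n^{1-2/p}<\infty$. This condition therefore characterizes the CLT for all $g$ with $\pi(|g|>t)=O(t^{-p})$.

When a mixing chain mixes too slowly, the CLT fails for very ordinary functions.

\begin{corollary}
\label{solid}Assume that $\alpha_n\rightarrow0$ and $\sum\alpha_n=\infty$. For every $\varepsilon>0$ there is a set $U$ with $\pi(U)\geq1-\varepsilon$ and the following property. If $g\in\Lp_2(\pi)$ vanishes outside $U$ and $\pi(g)\neq0$, then $S_n(g)/\sqrt n$ is not tight.
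\end{corollary}

Other polynomial mixing rates also have an exact meaning. Let $\tau_A=\inf\{k\geq1:X_k\in A\}$. Expectations refer to the stationary chain.

\begin{theorem}
\label{hit}Let $(X_n)$ be an aperiodic stationary Markov chain.

(i) Let $a>0$. Then $\sum n^{a-1}\alpha_n<\infty$ if and only if $\E\tau_A^a<\infty$ for every $A$ with $\pi(A)>0$.

(ii) Let $1<\gamma<2$. Then $\alpha_n=O(n^{1-\gamma})$ if and only if $S_n(1_A)/n^{1/\gamma}$ is tight for every $A$.
\end{theorem}

For Harris chains the relation between mixing rates and return times is known; see Bolthausen (1982) and Rio (2000, Chapter 9). By part (i), the alternative hypothesis $\sum n\alpha_n<\infty$ of Longla et al. (2015) is itself a recurrence condition: it says that the chain is aperiodic and that all these hitting times have finite variance.

We now return to covariances. By Theorems \ref{main} and \ref{hit}, for an aperiodic chain,
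\begin{align*}
\mathrm{var}\,S_n(1_A)=O(n)\text{ for each }A&\iff\sum\alpha_n<\infty\\
&\iff\E\tau_A<\infty\text{ whenever }\pi(A)>0.
\end{align*}
So the first property already implies everything that is known under $\sum\alpha_n<\infty$. Examples are the invariance principle and the law of the iterated logarithm for bounded functions of $(X_k,\dots,X_{k+\ell})$ (Doukhan et al., 1994, Rio, 1995), and the order $1/(nb_n)$ for the integrated variance of a kernel density estimator with bandwidth $b_n$ (Rio, 2000, Chapter 1). For reversible chains the link between covariances and mixing holds with a universal constant, so it can also be used for triangular arrays in which the chain changes with the row.

\begin{theorem}
\label{rev}For a stationary reversible Markov chain let
\[
\Gamma=\sup_A\sum_{n\geq0}\mathrm{cov}(1_A(X_0),1_A(X_{2n})).
\]
Then $\Gamma\leq\sum_{n\geq0}\alpha_{2n}\leq613\,\Gamma$.
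\end{theorem}

\begin{remark}
\label{sharp}Aperiodicity cannot be omitted in Theorem \ref{main}. The value $\beta=1/2$ cannot be allowed in Theorem \ref{quant}, even if $Q$ is square integrable. Without reversibility no universal constant exists in Theorem \ref{rev}.
\end{remark}

In what follows $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and the scalar product of $\Lp_2(\pi)$, and $\Prob_x$, $\E_x$ refer to the chain started at $X_0=x$. The adjoint $P^*$ is the transition operator of the reversed chain $(X_{-n})$. We write $\bar1_A=1_A-\pi(A)$, and $c\ll d$ stands for $c=O(d)$.

\section{Technical results}

Since the chain need not have small sets, we first construct a substitute: a large set $U$ on which a Poincar\'e inequality holds. We then show that tightness controls the excursions from $U$, and that the excursions control the mixing coefficients.

Put $\partial(A)=\Prob(1_A(X_0)\neq1_A(X_1))$. Borrowing a term from the theory of group actions, we call the chain \emph{strongly ergodic} if for every $\varepsilon>0$ there is $c>0$ such that
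\[
\partial(A)\geq c\quad\text{whenever}\quad\varepsilon\leq\pi(A)\leq1-\varepsilon.
\]
The first lemma adapts arguments from that theory (del Junco and Rosenblatt, 1979, Jones and Schmidt, 1987).

\begin{lemma}
\label{se}Assume that the chain is ergodic but not strongly ergodic.

(i) For every $1<\gamma\leq2$ there is a set $A$ such that $S_n(1_A)/n^{1/\gamma}$ is not tight.

(ii) There is a set $A$ with $\pi(A)>0$ and $\E\tau_A^a=\infty$ for all $a>0$.
\end{lemma}

\textbf{Proof.} There are sets $A_k$ with
\begin{equation}
\partial(A_k)\rightarrow0\quad\text{and}\quad\pi(A_k)\rightarrow s\in(0,1). \label{ai}
\end{equation}
Since $\|P1_{A_k}-1_{A_k}\|^2\leq\partial(A_k)$, every weak limit point of $1_{A_k}$ is $P$-invariant, hence equal to the constant $s$. So $\pi(A_k\cap A_l)\rightarrow s\pi(A_k)$ as $l\rightarrow\infty$, while $\partial(A_k\cap A_l)\leq\partial(A_k)+\partial(A_l)$. Thus (\ref{ai}) can be realized with $s^2$ in place of $s$, and therefore with arbitrarily small $s>0$.

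(i) Suppose that all these sequences are tight. The sets modulo null sets form a complete metric space with the distance $\pi(A\triangle B)$. This space is the union of the closed families
\[
\mathcal{C}_M=\{A:\ \Prob(|S_n(1_A)|>Mn^{1/\gamma})\leq1/4\text{ for all }n\},\qquad M=1,2,\dots
\]
By Baire's theorem some $\mathcal{C}_M$ contains a ball, say with center $C$ and radius $\delta$. If $\pi(B)<\delta$, the identity $1_B=1_{C\cup B}-1_{C\setminus B}$ gives
\begin{equation}
\Prob(|S_n(1_B)|>2Mn^{1/\gamma})\leq1/2\quad\text{for all }n. \label{baire}
\end{equation}
Take $s<\min(\delta,1/2)$ in (\ref{ai}) and fix $n$ with $ns>2Mn^{1/\gamma}$. With probability at least $1-n\partial(A_k)$ the variables $1_{A_k}(X_i)$, $1\leq i\leq n$, are all equal. For large $k$ we then have $|S_n(1_{A_k})|\geq n\pi(A_k)>2Mn^{1/\gamma}$, which contradicts (\ref{baire}).

(ii) For $j\geq1$ take $s<2^{-j-1}$ in (\ref{ai}) and $n_j>j$ with $1/\log n_j<s$. For $k$ large, $B_j=A_k$ satisfies $\pi(B_j)<2^{-j-1}$ and $\Prob(X_1,\dots,X_{n_j}\in B_j)\geq1/\log n_j$. The complement $A$ of $\bigcup_jB_j$ has $\pi(A)\geq1/2$ and $\Prob(\tau_A>n_j)\geq1/\log n_j$ for all $j$. $\ \square$

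\bigskip

For $h\in\Lp_2(\pi)$ define
\[
D_m(h)=\|h\|^2-\|P^mh\|^2=\E|h(X_m)-P^mh(X_0)|^2,
\]
and define $D_m^*(h)$ in the same way with $P^*$. Both are nondecreasing in $m$. The next lemma is where the absence of periods is used. It is related to Rosenblatt's (1972) passage from uniform ergodicity to strong mixing.

\begin{lemma}
\label{aper}Assume that the chain is strongly ergodic and aperiodic. For every $\varepsilon>0$ there are $m\geq1$ and $c>0$ such that $D_m(1_A)\geq c$ whenever $\varepsilon\leq\pi(A)\leq1-\varepsilon$.
\end{lemma}

\textbf{Proof.} Otherwise there are sets $A_m$ with $\varepsilon\leq\pi(A_m)\leq1-\varepsilon$ and $D_m(1_{A_m})\rightarrow0$. We pass to a subsequence along which the laws of $(1_{A_m}(X_k))_{k\in\mathbb{Z}}$ converge weakly to a measure $\nu$ on $\{0,1\}^{\mathbb{Z}}$. This measure is invariant under the shift $T$. Put $A_{m,k}=\{P^k1_{A_m}>1/2\}$. For fixed $k\geq0$,
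\[
\Prob(1_{A_m}(X_k)\neq1_{A_{m,k}}(X_0))\leq4D_k(1_{A_m})\rightarrow0.
\]
Given a function $F$ of the coordinates $0,\dots,\ell$, define $F_m=F(1_{A_{m,0}},\dots,1_{A_{m,\ell}})$ on $E$. It follows that
\begin{equation}
(F_m(X_0),F_m(X_1))\text{ converges in law to }(F,F\circ T)\text{ under }\nu. \label{transfer}
\end{equation}
Apply this to indicators of cylinders, and then use shift invariance and approximation by cylinders. By strong ergodicity, $\nu(C\triangle T^{-1}C)$ is bounded away from $0$ over all Borel sets $C$ with $\varepsilon'<\nu(C)<1-\varepsilon'$, for each $\varepsilon'>0$. In particular $\nu$ is ergodic. If $\nu$ had no atom, the lower half of a tall Rokhlin tower would violate this bound. Hence $\nu$ is uniform on a periodic orbit. Its length $d$ is at least $2$, because the coordinate $0$ is not $\nu$-a.s. constant.

Let $z$ be a primitive $d$-th root of unity. The points of the orbit are distinguished by the coordinates $0,\dots,d-1$. So there is a function $F$ of these coordinates, with values in the $d$-th roots of unity, such that $F\circ T=zF$ $\nu$-a.s. By (\ref{transfer}),
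\[
\Prob(F_m(X_1)\neq zF_m(X_0))\rightarrow0.
\]
Consequently each of the $d$ level sets $B$ of $F_m/F_l$ has $\partial(B)\rightarrow0$ as $m,l\rightarrow\infty$. By strong ergodicity the measure of the largest level set tends to $1$. Fix a large $l_0$ and multiply each $F_m$, $m\geq l_0$, by a root of unity so that $\pi(F_m=F_{l_0})>3/4$. Then $\pi(F_m=F_l)>1/2$ for $m,l\geq l_0$, and therefore $\pi(F_m=F_l)\rightarrow1$. Thus $F_m$ converges in measure to a function $h$ with $|h|=1$ and $h(X_1)=zh(X_0)$ a.s. This function is not constant and $P^dh=h$, contrary to aperiodicity. $\ \square$

\bigskip

We now remove a maximal set with small boundary and apply Cheeger's argument (Lawler and Sokal, 1988) to what is left. For group actions, the idea of deriving a local spectral gap from strong ergodicity is in Boutonnet et al. (2017) and Marrakchi (2018). Write $\pi_U(h)=\pi(h1_U)/\pi(U)$.

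\begin{lemma}
\label{poin}Assume that the chain is strongly ergodic and aperiodic, and let $0<\varepsilon\leq1/4$. There are a set $U$ with $\pi(U)\geq1-\varepsilon$, an integer $m$ and a constant $C_0$ such that, for all real or complex $h\in\Lp_2(\pi)$,
\begin{equation}
\int_U|h-\pi_U(h)|^2d\pi\leq C_0\min(D_m(h),D_m^*(h))\leq C_0m^2\,\E|h(X_1)-h(X_0)|^2. \label{P}
\end{equation}
\end{lemma}

\textbf{Proof.} The second inequality follows from $D_m(h)\leq\E|h(X_m)-h(X_0)|^2$. For the first we may assume that $h$ is real. Take $m$ and $c$ from Lemma \ref{aper} applied with $\varepsilon/2$, and put $\kappa=c/2$. Let $\mu$ be the law of two conditionally independent copies of $X_m$ given $X_0$. It is symmetric, its marginals are $\pi$, and
\[
\mu(A\times A^c)=D_m(1_A),\qquad\int(h(x)-h(y))^2d\mu=2D_m(h).
\]
Consider the family of sets $B$ with $\pi(B)\leq1-\varepsilon/2$ and $\mu(B\times B^c)\leq\kappa\pi(B)$. By the choice of $\kappa$, all its members have measure less than $\varepsilon/2$. The family contains the empty set and is closed under increasing countable unions. By exhaustion it has a member $B$ which is maximal up to null sets. Put $U_1=B^c$.

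Let $A\subset U_1$ with $0<\pi(A)\leq1/2$. Then $\pi(A\cup B)\leq1-\varepsilon/2$, so maximality gives
\[
\kappa\pi(A)+\kappa\pi(B)<\mu((A\cup B)\times(U_1\setminus A))\leq\mu(A\times(U_1\setminus A))+\kappa\pi(B).
\]
Hence $\kappa\pi(A)\leq\mu(A\times(U_1\setminus A))$. Let $a$ be a median of $h$ under $\pi(\cdot\,|\,U_1)$, and let $f$ be either of the functions $(h-a)^{\pm}1_{U_1}$. Apply the last inequality to $A=\{f^2>s\}$ and integrate over $s>0$. By symmetry and the Cauchy-Schwarz inequality,
\[
\kappa\|f\|^2\leq\frac12\int_{U_1\times U_1}|f^2(x)-f^2(y)|\,d\mu\leq(2D_m(h))^{1/2}\|f\|.
\]
So $\int_{U_1}(h-a)^2d\pi\leq4\kappa^{-2}D_m(h)$.

The reversed chain is also strongly ergodic and aperiodic, and gives in the same way a set $U_2$. Take $U=U_1\cap U_2$ and the larger of the two values of $m$. The result follows because $\pi_U(h)$ minimizes $a\mapsto\int_U(h-a)^2d\pi$. $\ \square$

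\bigskip

For the rest of this section the chain is strongly ergodic and aperiodic, and $U$ is a set given by Lemma \ref{poin}. In particular $\pi(U)\geq3/4$. We put
\[
\tau=\tau_U,\qquad r_n=\Prob(\tau>n),\qquad\E_U(Y)=\E(Y1_U(X_0)),\qquad Rh=P(h1_{U^c}).
\]
Then $R^nh(x)=\E_x(h(X_n);\tau>n)$, and $r_n\rightarrow0$ by ergodicity. Kac's formula (Theorem \ref{kac} in the Appendix) gives, for $h\geq0$,
\begin{equation}
\E_U\tau=1,\qquad\E_Uh(X_\tau)=\int_Uh\,d\pi,\qquad r_n=\E_U(\tau-n)^+, \label{K1}
\end{equation}
and also
\begin{equation}
\sum_{n\geq0}\langle h,R^nh\rangle=\E\Big(h(X_0)\sum_{0\leq l<\tau}h(X_l)\Big)=\E_U\sum_{0\leq k\leq l<\tau}h(X_k)h(X_l). \label{K2}
\end{equation}

The next lemma is a converse CLT for one function. For statements of a similar nature see Chen (1999, Chapter II) and Brown et al. (2026). Here the excursions from $U$ are not independent, and (\ref{P}) takes the place of independence.

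\begin{lemma}
\label{tour}Let $g\in\Lp_2(\pi)$ and $1<\gamma\leq2$. If $S_n(g)/n^{1/\gamma}$ is tight, then
\begin{equation}
\E_U|e^{itS_\tau(g)}-1|^2\ll t^\gamma\quad\text{as }t\downarrow0. \label{cf}
\end{equation}
In particular, if $\gamma=2$ then $\E_US_\tau^2(g)<\infty$.
\end{lemma}

\textbf{Proof.} We may assume that $\pi(g)=0$, and we write $S_k=S_k(g)$. By tightness there is $\theta>0$ such that $\E\cos(tS_k)\geq3/4$ whenever $0\leq k\leq(\theta/t)^\gamma$. For small $t>0$ define
\[
\lambda=2(t/\theta)^\gamma,\qquad\psi(x)=\lambda\sum_{k\geq0}(1-\lambda)^k\,\E_xe^{itS_k},\qquad c=\pi_U(\psi).
\]
Clearly $|\psi|\leq1$. The indices $k>(\theta/t)^\gamma$ have total weight at most $e^{-2}$, so
\[
\mathrm{Re}\,\pi(\psi)\geq\tfrac34(1-e^{-2})-e^{-2}>\tfrac12.
\]
Since $\pi(U^c)\leq1/4$, we get $|c|\geq1/4$.

Let $\varphi=P(e^{itg}\psi)$. The Markov property gives $\psi=\lambda+(1-\lambda)\varphi$, whence $|\psi-\varphi|\leq2\lambda$. The variables
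\[
d_k=e^{itg(X_k)}\psi(X_k)-\varphi(X_{k-1})
\]
are stationary martingale differences with $\E|d_1|^2=\|\psi\|^2-\|\varphi\|^2\leq4\lambda$. Moreover
\[
|\psi(X_1)-\psi(X_0)|\leq|d_1|+t|g(X_1)|+2\lambda,
\]
and $t^2\ll\lambda$. By (\ref{P}) and (\ref{K1}) it follows that
\begin{equation}
\E_U|\psi(X_\tau)-c|^2=\E_U|\psi(X_0)-c|^2\ll\lambda. \label{ends}
\end{equation}
Put $M_n=\sum_{k=1}^ne^{itS_{k-1}}d_k$. By orthogonality of the increments of $M_{\tau\wedge n}$, Fatou's lemma and Kac's formula,
\begin{equation}
\E_U|M_\tau|^2\leq\E_U\sum_{k=1}^\tau|d_k|^2=\E|d_1|^2\leq4\lambda. \label{mart}
\end{equation}
A telescoping sum shows that $|e^{itS_\tau}\psi(X_\tau)-\psi(X_0)-M_\tau|\leq2\lambda\tau$. Since $|c|\geq1/4$ and $|e^{itS_\tau}-1|\leq2$, we obtain
\[
|e^{itS_\tau}-1|\leq4\big(|\psi(X_\tau)-c|+|\psi(X_0)-c|+|M_\tau|\big)+\min(2,8\lambda\tau).
\]
The square of the last term is at most $16\lambda\tau$. So (\ref{cf}) follows from (\ref{ends}), (\ref{mart}) and $\E_U\tau=1$. If $\gamma=2$, divide (\ref{cf}) by $t^2$ and use Fatou's lemma. $\ \square$

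\bigskip

We come to the renewal inequality. It says that a centered function can resist the action of $P$ only through the trajectories which avoid $U$.

\begin{theorem}
\label{renew}Let $\delta>0$. If the integer $L$ is large enough, then for all $n\geq L$ and all real $g\in\Lp_2(\pi)$ with $\pi(g)=0$,
\begin{equation}
\|P^{Ln}g\|^2\leq\delta\|g\|^2+4\sup_{k\geq0}\|R^nP^kg\|^2. \label{R}
\end{equation}
\end{theorem}

\textbf{Proof.} Put
\[
h_k=P^kg,\qquad c_k=\pi_U(h_k),\qquad v_k=\int_U(h_k-c_k)^2d\pi.
\]
The implied constants below depend only on $C_0$ and $m$. We have $v_k\leq C_0(\|h_k\|^2-\|h_{k+m}\|^2)$ by (\ref{P}). Next, write
\[
c_{k+1}-c_k=(c_{k+1}-h_{k+1}(X_0))+(Ph_k(X_0)-h_k(X_1))+(h_k(X_1)-c_k).
\]
Square this and integrate over the event $\{X_0\in U,X_1\in U\}$, which has probability at least $1/2$. We get
\[
(c_{k+1}-c_k)^2\leq6\big(v_{k+1}+\|h_k\|^2-\|h_{k+1}\|^2+v_k\big).
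\]
The sums telescope, and so
\begin{equation}
\sum_{k\geq0}v_k+\sum_{k\geq0}(c_{k+1}-c_k)^2+\sup_{k\geq0}c_k^2\ll\|g\|^2. \label{energy}
\end{equation}
For $k>n$, the Markov property at time $\tau\wedge n$ gives
\begin{align*}
h_k(x)-c_k={}&\E_x(h_{k-\tau}(X_\tau)-c_{k-\tau};\tau\leq n)+\E_x(c_{k-\tau}-c_k;\tau\leq n)\\
&+R^nh_{k-n}(x)-c_k\Prob_x(\tau>n).
\end{align*}
Since $h_k$ is centered, $\|h_k\|\leq\|h_k-c_k\|$. Using Jensen's inequality and the inclusion $\{\tau=j\}\subset\{X_j\in U\}$, we find
\begin{equation}
\frac14\|h_k\|^2\leq\sum_{j=1}^nv_{k-j}+\sum_{j=1}^n\Prob(\tau=j)(c_{k-j}-c_k)^2+\|R^nh_{k-n}\|^2+c_k^2r_n. \label{four}
\end{equation}
We average (\ref{four}) over the $(L-1)n$ indices $n<k\leq Ln$, where $L\geq2$. Each $v_i$ occurs at most $n$ times, so by (\ref{energy}) the first sum contributes $\ll\|g\|^2/L$. For $j\leq n$, the Cauchy-Schwarz inequality gives
\[
\sum_{k>n}(c_{k-j}-c_k)^2\leq j^2\sum_{i\geq0}(c_{i+1}-c_i)^2.
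\]
By (\ref{energy}), the average of $(c_{k-j}-c_k)^2$ is therefore $\ll\min(1,j^2/n)\|g\|^2$. As $\|h_k\|$ is nonincreasing, we conclude that
\[
\|h_{Ln}\|^2\leq C\Big(\frac1L+\E\min(1,\tau^2/n)+r_n\Big)\|g\|^2+4\sup_{k\geq0}\|R^nh_k\|^2,
\]
where $C$ does not depend on $L$, $n$ or $g$. Since $\tau<\infty$ a.s., the coefficient of $\|g\|^2$ is at most $\delta$ when $n\geq L$ and $L$ is large. $\ \square$

\bigskip

Given an admissible $Q$, we extend it by $Q(u)=Q(1)$ for $u>1$ and put $H(u)=\int_0^uQ^2(s)ds$. The function $H$ is increasing and concave, hence subadditive. By (\ref{adm}), for $u>0$ and $0<\delta\leq1$,
\begin{equation}
H(\delta u)\leq\delta^{1-2\beta}H(u)\quad\text{and}\quad(1-2\beta)H(u)\leq uQ^2(u). \label{H}
\end{equation}
The choice $Q=1$ gives $H(u)=u$.

\begin{corollary}
\label{rate}For every $\delta>0$ there are an integer $L$ and numbers $w_j\in[0,1]$ such that, for all large $j$,
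\begin{equation}
\alpha_{L2^{j+1}}\leq w_j\quad\text{and}\quad w_{j+1}\leq\delta w_j+4r_{2^j}. \label{rec}
\end{equation}
Consequently, for $a>0$ and admissible $Q$,
\begin{equation}
\sum n^{a-1}H(r_n)<\infty\quad\text{implies}\quad\sum n^{a-1}H(\alpha_n)<\infty. \label{sum}
\end{equation}
\end{corollary}

\textbf{Proof.} Let $V_n=\sup_A\|P^n\bar1_A\|^2$ and $V_n^*=\sup_A\|P^{*n}\bar1_A\|^2$. If $|h|\leq1$, then $\|R^nh\|^2\leq\pi(R^n1)=r_n$. So (\ref{R}), applied to $g=P^{Ln}\bar1_A$, gives
\[
V_{2Ln}\leq\delta V_{Ln}+4r_n,\qquad n\geq L.
\]
The reversed chain satisfies (\ref{P}) with the same $U$, and by stationarity it has the same $r_n$. Hence $V^*$ satisfies this inequality too. Finally,
\[
\Prob(X_0\in A,X_{2n}\in B)-\pi(A)\pi(B)=\langle P^{*n}\bar1_A,P^n\bar1_B\rangle,
\]
so $\alpha_{2n}\leq\max(V_n,V_n^*)$. This proves (\ref{rec}) with $w_j=\max(V_{L2^j},V^*_{L2^j})$.

Now choose $\delta$ with $2^a\delta^{1-2\beta}\leq1/2$ and put $y_j=2^{ja}H(w_j)$. By (\ref{H}) and subadditivity,
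\[
y_{j+1}\leq\tfrac12y_j+4\cdot2^{(j+1)a}H(r_{2^j})
\]
for large $j$. Under the hypothesis in (\ref{sum}) the last terms are summable, by Cauchy condensation. So $\sum y_j<\infty$, and a second condensation gives the conclusion. $\ \square$

\bigskip

To treat unbounded functions we need a function of the state which is large during the long excursions.

\begin{lemma}
\label{test}Let $Q$ be admissible. There is $g\geq0$ with $Q_g\leq Q$ such that $\sum\langle g,R^ng\rangle<\infty$ implies $\sum H(r_n)<\infty$.
\end{lemma}

\textbf{Proof.} We may assume that $r_n>0$ for all $n$. Fix $\eta>0$ with $(4\eta)^{1-2\beta}\leq1/6$ and define
\[
B_n=\{x:\Prob_x(\tau>n)>\eta\},\qquad g=\sup_{n\geq1}Q(r_n/\eta)1_{B_n}.
\]
The sets $B_n$ decrease and $\pi(B_n)\leq r_n/\eta\rightarrow0$, so $g$ is finite a.e. The set $\{g>Q(u)\}$ is a union of sets $B_n$ with $r_n/\eta<u$, and so has measure at most $u$. Thus $Q_g\leq Q$.

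By the Markov property at times $n$ and $2n$, each of the events $\{\tau>3n,X_n\notin B_n\}$ and $\{\tau>3n,X_{2n}\notin B_n\}$ has probability at most $\eta r_n$. Hence
\[
\langle1_{B_n},R^n1_{B_n}\rangle=\Prob(X_n\in B_n,\ X_{2n}\in B_n,\ X_{n+1},\dots,X_{2n}\notin U)\geq r_{3n}-2\eta r_n.
\]
If $r_{3n}\geq4\eta r_n$, the second relation in (\ref{H}) gives
\[
\langle g,R^ng\rangle\geq2\eta r_nQ^2(r_n/\eta)\geq2\eta^2(1-2\beta)H(r_{3n}).
\]
If $r_{3n}<4\eta r_n$, the first relation gives $H(r_{3n})\leq H(r_n)/6$. In both cases
\[
H(r_{3n})\leq C\langle g,R^ng\rangle+H(r_n)/6,
\]
with $C$ independent of $n$. Since $r_n$ is nonincreasing,
\[
\sum_{n=1}^NH(r_n)\leq2H(1)+3\sum_{n=1}^NH(r_{3n})\leq2H(1)+3C\sum_{n\geq1}\langle g,R^ng\rangle+\frac12\sum_{n=1}^NH(r_n).
\]
Move the last sum to the left and let $N\rightarrow\infty$. $\ \square$

\section{Proofs of the main results}

We begin with a step common to Theorems \ref{main} and \ref{quant}. Suppose that the chain is aperiodic and that $S_n(1_A)/\sqrt n$ is tight for every $A$. By Lemma \ref{se} the chain is strongly ergodic, so we can fix $U$ as in Lemma \ref{poin}. Since $S_\tau(1_U)=1-\pi(U)\tau$, Lemma \ref{tour} and (\ref{K1}) give
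\begin{equation}
\sum_{n\geq0}r_n\leq\E_U\tau^2<\infty. \label{second}
\end{equation}
For $g\in\Lp_2(\pi)$ with $g\geq0$ we have $\sum_{0\leq k<\tau}g(X_k)\leq g(X_0)+S_\tau(g)+\pi(g)\tau$. So, for such $g$, relations (\ref{K2}), (\ref{second}) and Lemma \ref{tour} show that
\begin{equation}
\text{if }S_n(g)/\sqrt n\text{ is tight, then }\sum_{n\geq0}\langle g,R^ng\rangle<\infty. \label{green}
\end{equation}

\textbf{Proof of Theorem \ref{quant}.} If $Q_g\leq Q$ then $Q_{\bar g}\ll Q$, so (\ref{DMR}) implies the CLT by Theorem \ref{known}(i) in the Appendix.

Conversely, suppose that $S_n(g)/\sqrt n$ is tight whenever $Q_g\leq Q$. This class contains the functions $Q(1)1_A$, so the step above applies. The function $g$ of Lemma \ref{test} belongs to the class and is square integrable. By (\ref{green}) we get $\sum H(r_n)<\infty$. Now (\ref{sum}) with $a=1$ gives (\ref{DMR}). $\ \square$

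\bigskip

\textbf{Proof of Theorem \ref{main}.} Clearly (a) implies (b). We prove (c)$\Rightarrow$(a) and (b)$\Rightarrow$(c) in each of the three cases.

\emph{The case $p=\infty$.} The first implication is Theorem \ref{known}(i). If (b) holds for indicators, then (\ref{second}) and (\ref{sum}), with $Q=1$ and $a=1$, give $\sum\alpha_n<\infty$.

\emph{The case $2<p<\infty$.} Let $N(u)$ be the number of $n\geq1$ with $\alpha_n>u$. The left side of (\ref{DMR}) equals $\int_0^1NQ^2du$. The set $\{N\geq n\}$ has length $\alpha_n$, so (c) means that $N\in\Lp_{p/(p-2)}(0,1)$. Thus (c) implies (a) by H\"older's inequality and Theorem \ref{known}(i).

Suppose that (c) fails. By the converse of H\"older's inequality there is $Q_0\geq1$ in $\Lp_p(0,1)$ with $\int_0^1NQ_0^2du=\infty$. As $N$ is nonincreasing, we may replace $Q_0$ by its nonincreasing rearrangement. Fix $1/p<\beta<1/2$ and put
\[
Q(u)=\sup_{0<\lambda\leq1}\lambda^\beta Q_0(\lambda u)=u^{-\beta}\sup_{0<s\leq u}s^\beta Q_0(s).
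\]
These two expressions show that $Q\geq Q_0$, that $Q$ is nonincreasing and that (\ref{adm}) holds. By the monotonicity of $Q_0$,
\[
Q^p(u)\leq\beta p\,u^{-\beta p}\int_0^us^{\beta p-1}Q_0^p(s)\,ds,\quad\text{so}\quad\int_0^1Q^pdu\leq\frac{\beta p}{\beta p-1}\int_0^1Q_0^pdu<\infty.
\]
Hence $Q$ is admissible and (\ref{DMR}) fails. Theorem \ref{quant} provides $g$ with $Q_g\leq Q$ for which $S_n(g)/\sqrt n$ is not tight. This $g$ is in $\Lp_p(\pi)$, so (b) fails.

\emph{The case $p=2$.} If $\rho_n\rightarrow0$, the convergence is exponential, by submultiplicativity. Then $h=\sum_{n\geq0}P^n\bar g$ converges in $\Lp_2(\pi)$ and $\bar g=h-Ph$. So (a) follows from Theorem \ref{known}(ii).

Assume (b). Let $g,h\in\Lp_2(\pi)$ and $f=|g|+|h|$. Since $R$ preserves positivity, $|\langle h,R^ng\rangle|\leq\langle f,R^nf\rangle$, which is summable by (\ref{green}). By the uniform boundedness principle, the norms of the operators $G_n=\sum_{k=0}^nR^k$ are bounded by a constant $M$. For $g\geq0$ we have $0\leq(n+1)R^ng\leq G_n^2g$, and therefore $\|R^n\|\leq M^2/(n+1)$. Theorem \ref{renew} with $\delta=1/2$ now gives
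\[
\rho_{Ln}^2\leq1/2+4\|R^n\|^2<1
\]
for large $n$. By submultiplicativity $\rho_n\rightarrow0$. $\ \square$

\bigskip

\textbf{Proof of Corollary \ref{solid}.} Since $\alpha_n\rightarrow0$, the chain is aperiodic. It is strongly ergodic because
\[
n\partial(A)\geq\Prob(1_A(X_0)\neq1_A(X_n))\geq2\pi(A)\pi(A^c)-2\alpha_n.
\]
Take $U$ from Lemma \ref{poin}. For $g$ as in the statement, $S_\tau(g)=g(X_\tau)-\pi(g)\tau$. If $S_n(g)/\sqrt n$ were tight, Lemma \ref{tour} and (\ref{K1}) would give $\E_U\tau^2<\infty$. Then $\sum r_n<\infty$, and $\sum\alpha_n<\infty$ by (\ref{sum}), a contradiction. $\ \square$

\bigskip

\textbf{Proof of Theorem \ref{hit}.} (i) If the hitting times have finite moments of order $a$, the chain is strongly ergodic by Lemma \ref{se}(ii). For the set $U$ of Lemma \ref{poin} we have $\sum n^{a-1}r_n<\infty$, and (\ref{sum}) applies with $Q=1$.

Conversely, let $\pi(A)>0$ and $t_n=\Prob(\tau_A>n)$. Then $t_n\rightarrow0$ by ergodicity. On $\{\tau_A>3n\}$ the chain avoids $A$ during both $[1,n]$ and $[2n+1,3n]$. Hence, for large $n$,
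\[
t_{3n}\leq t_n^2+\alpha_n\leq\tfrac12\,3^{-a}t_n+\alpha_n.
\]
So $\sum3^{ja}\alpha_{3^j}<\infty$ implies $\sum3^{ja}t_{3^j}<\infty$, that is, $\E\tau_A^a<\infty$.

(ii) Assume tightness. By Lemma \ref{se}(i) the chain is strongly ergodic, and (\ref{cf}) holds for $S_\tau=S_\tau(1_U)=1-\pi(U)\tau$. By the truncation inequality for characteristic functions,
\[
\Prob(X_0\in U,|S_\tau|>2/t)\leq\frac2t\int_0^t\E_U(1-\cos(sS_\tau))\,ds\ll t^\gamma.
\]
Thus $\Prob(X_0\in U,\tau>k)\ll k^{-\gamma}$, and $r_n\ll n^{1-\gamma}$ by (\ref{K1}). Take $\delta=1/4$ in (\ref{rec}). The numbers $y_j=2^{j(\gamma-1)}w_j$ satisfy $y_{j+1}\leq y_j/2+O(1)$, so they are bounded. This gives $\alpha_n\ll n^{1-\gamma}$.

Conversely, assume this rate. Let $g=\bar1_A$, $q=\lceil n^{1/\gamma}\rceil$ and $h=\sum_{k=0}^{q-1}P^kg$. Then $h-Ph=g-P^qg$, and
\[
S_n(g)=\sum_{k=1}^n(h(X_k)-Ph(X_{k-1}))+Ph(X_0)-Ph(X_n)+\sum_{k=1}^nP^qg(X_k).
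\]
We have $|h|\leq q$ and $\|P^kg\|_1\leq2\alpha_k$. The first sum is a martingale whose increments have variance $\langle h-Ph,h+Ph\rangle\leq4\|h\|_1\ll q^{2-\gamma}$. Therefore
\[
\E|S_n(g)|\ll(nq^{2-\gamma})^{1/2}+q+nq^{1-\gamma}\ll n^{1/\gamma}.\quad\square
\]

\textbf{Proof of Theorem \ref{rev}.} Since $P=P^*$, we have
\[
\mathrm{cov}(1_A(X_0),1_B(X_{2n}))=\langle P^n\bar1_A,P^n\bar1_B\rangle.
\]
So $\alpha_{2n}=V_n:=\sup_A\|P^n\bar1_A\|^2$, and the first inequality is clear. For the second we combine Grothendieck's theorem with a truncation of the kind used for weak Poincar\'e inequalities (R\"ockner and Wang, 2001).

Assume that $\Gamma<\infty$ and put $q(g)=\sum_{n\geq0}\|P^n\bar g\|^2$. A simple function $g$ with $|g|\leq1$ is a convex combination of functions $2\cdot1_A-1$, so $q(g)\leq4\Gamma$. Fix $\varepsilon>0$ and sets $A_0,\dots,A_N$, and let $h_n=P^n\bar1_{A_n}$. Choose a finite partition of $E$ into cells of positive measure such that the conditional expectations $f_n$ of $h_n$ given the partition satisfy $\|f_n-h_n\|\leq\varepsilon$ for $n\leq N$. By Theorem \ref{groth} in the Appendix there is $w\geq0$, constant on the cells, such that $\pi(w)\leq8\Gamma$ and $q(g)\leq\pi(g^2w)$ for every $g$ which is constant on the cells.

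Let $g_n=f_n1_{\{16w\leq n+1\}}$. As $\|P^k\bar g_n\|$ is nonincreasing in $k$,
\[
(n+1)\|P^n\bar g_n\|^2\leq q(g_n)\leq(n+1)V_n/16.
\]
Since $f_n$ is centered and $|f_n|\leq1$, we also have $\|f_n-\bar g_n\|^2\leq\pi(16w>n+1)$. Hence
\[
\|P^{2n}\bar1_{A_n}\|\leq\varepsilon+\tfrac14V_n^{1/2}+\pi(16w>n+1)^{1/2}.
\]
Note that $\sum_{n\geq0}\pi(16w>n+1)\leq128\Gamma$. Apply Minkowski's inequality, let $\varepsilon\rightarrow0$ and take the supremum over $A_0,\dots,A_N$. With $Z=\sum_{n=0}^NV_n$ we obtain
\[
(Z/2)^{1/2}\leq\Big(\sum_{n=0}^NV_{2n}\Big)^{1/2}\leq\tfrac14Z^{1/2}+(128\Gamma)^{1/2},
\]
where the first inequality holds because $V_n$ is nonincreasing. So $Z\leq613\,\Gamma$ for every $N$. $\ \square$

\bigskip

\textbf{Proof of Remark \ref{sharp}.} The chain which alternates between two states satisfies (a) of Theorem \ref{main}, with $\sigma=0$, but not (c).

The Gaussian autoregression with correlation $0<a<1$ has $\rho_n=a^n$, so every square integrable function satisfies the CLT. Half-lines show that $\alpha_n\gg a^n$. The function $Q(u)=u^{-1/2}/\log(e^2/u)$ is nonincreasing and $u^{1/2}Q(u)$ is nondecreasing. Since $\int_0^uQ^2(s)ds=1/\log(e^2/u)$, condition (\ref{DMR}) fails.

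Finally, consider the walk on $\mathbb{Z}/L\mathbb{Z}$ with steps $0$ and $1$, each of probability $1/2$. Its eigenfunctions are the characters, with eigenvalues $\lambda=(1+z)/2$, where $z^L=1$. For $z\neq1$ we have $\mathrm{Re}\,(1-\lambda)^{-1}=1$ and $|1+\lambda|\geq1$. So $\mathrm{Re}\,(1-\lambda^2)^{-1}\leq1$, which gives $\Gamma\leq1/4$. On the other hand $\alpha_n\gg|\lambda|^n$ for each such $\lambda$, and one of them has $1-|\lambda|\ll L^{-2}$. Hence $\sum\alpha_{2n}\gg L^2$. $\ \square$

\section{Appendix}

\textbf{Sufficient conditions for the CLT} (Doukhan et al., 1994, for (i); Gordin and Lif\v{s}ic, 1978, for (ii)).

\begin{theorem}
\label{known}Let $(X_n)$ be a stationary ergodic Markov chain and let $g\in\Lp_2(\pi)$ with $\pi(g)=0$. Then $g$ satisfies the CLT under either of the following conditions:

(i) $\sum_{n\geq1}\int_0^{\alpha_n}Q_g^2(u)du<\infty$;

(ii) $g=h-Ph$ for some $h\in\Lp_2(\pi)$.
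\end{theorem}

\textbf{Kac's formula} (Kac, 1947, in its usual form for functions).

\begin{theorem}
\label{kac}Let $(X_n)$ be stationary and ergodic, let $\pi(U)>0$, and let $Z_k=F((X_{k+j})_{j\in\mathbb{Z}})$ with $F\geq0$. Then
\[
\E\Big(1_U(X_0)\sum_{k=0}^{\tau_U-1}Z_k\Big)=\E\Big(1_U(X_0)\sum_{k=1}^{\tau_U}Z_k\Big)=\E Z_0.
\]
\end{theorem}

\textbf{The little Grothendieck theorem} (see Pisier, 2012, Section 5, where a smaller constant is given).

\begin{theorem}
\label{groth}Let $q$ be a positive semidefinite quadratic form on $\mathbb{R}^d$ with $q(x)\leq M\max_ix_i^2$ for all $x$. There are $w_i\geq0$ with $\sum w_i\leq2M$ such that $q(x)\leq\sum w_ix_i^2$ for all $x$.
\end{theorem}

\section*{References}

{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bolthausen, E. (1982). The Berry-Esseen theorem for strongly mixing Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete} 60, 283--289.

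Boutonnet, R., Ioana, A. and Salehi Golsefidy, A. (2017). Local spectral gap in simple Lie groups and applications. \emph{Invent. Math.} 208, 715--802.

Bradley, R.C. (1997). On quantiles and the central limit question for strongly mixing sequences. \emph{J. Theoret. Probab.} 10, 507--555.

Bradley, R.C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surv.} 2, 107--144.

Brown, A., Rosenthal, J.S. and Zhou, Q. (2026). Markov chain CLTs: resolving open problems. arXiv:2609.07819.

Chen, X. (1999). Limit theorems for functionals of ergodic Markov chains with general state space. \emph{Mem. Amer. Math. Soc.} 139, no. 664.

Cogburn, R. (1972). The central limit theorem for Markov processes. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} 2, 485--512.

Cuny, C. and Lin, M. (2026). Global central limit theorems for Markov chains with normal transition operator. arXiv:2610.02282.

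del Junco, A. and Rosenblatt, J. (1979). Counterexamples in ergodic theory and number theory. \emph{Math. Ann.} 245, 185--197.

Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30, 63--82.

Gordin, M.I. and Lif\v{s}ic, B.A. (1978). The central limit theorem for stationary Markov processes. \emph{Soviet Math. Dokl.} 19, 392--394.

Hairer, M., Stuart, A.M. and Vollmer, S.J. (2014). Spectral gaps for a Metropolis-Hastings algorithm in infinite dimensions. \emph{Ann. Appl. Probab.} 24, 2455--2490.

Ibragimov, I.A. (1962). Some limit theorems for stationary processes. \emph{Theory Probab. Appl.} 7, 349--382.

Jones, V.F.R. and Schmidt, K. (1987). Asymptotically invariant sequences and approximate finiteness. \emph{Amer. J. Math.} 109, 91--114.

Kac, M. (1947). On the notion of recurrence in discrete stochastic processes. \emph{Bull. Amer. Math. Soc.} 53, 1002--1010.

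Kipnis, C. and Varadhan, S.R.S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.} 104, 1--19.

Lawler, G.F. and Sokal, A.D. (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. \emph{Trans. Amer. Math. Soc.} 309, 557--580.

Longla, M., Peligrad, M. and Sang, H. (2015). On kernel estimators of density for reversible Markov chains. arXiv:1503.05987.

Marrakchi, A. (2018). Strongly ergodic actions have local spectral gap. \emph{Proc. Amer. Math. Soc.} 146, 3887--3893.

Nummelin, E. (1984). \emph{General Irreducible Markov Chains and Non-negative Operators}. Cambridge University Press.

Pisier, G. (2012). Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.} 49, 237--323.

Rio, E. (1995). The functional law of the iterated logarithm for stationary strongly mixing sequences. \emph{Ann. Probab.} 23, 1188--1203.

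Rio, E. (2000). \emph{Th\'eorie asymptotique des processus al\'eatoires faiblement d\'ependants}. Springer.

Roberts, G.O. and Rosenthal, J.S. (2008). Variance bounding Markov chains. \emph{Ann. Appl. Probab.} 18, 1201--1214.

R\"ockner, M. and Wang, F.-Y. (2001). Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups. \emph{J. Funct. Anal.} 185, 564--603.

Rosenblatt, M. (1971). \emph{Markov Processes. Structure and Asymptotic Behavior}. Springer.

Rosenblatt, M. (1972). Uniform ergodicity and strong mixing. \emph{Z. Wahrsch. Verw. Gebiete} 24, 79--84.

}

\end{document}
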